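\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\op}{o_{\Prb}}
\newcommand{\Op}{O_{\Prb}}
\newcommand{\T}{\mathsf T}
\newcommand{\dist}{\operatorname{dist}}

\title{Degenerate doubly robust win statistics: coverage bounds and valid intervals in individual- and cluster-randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald intervals for doubly robust win statistics rest on the assumption that the first-order variance is positive. We study how far this assumption can be relaxed. Indifference thresholds, covariate adjustment, and large clusters can each bring the second-order term of the estimator to leading order. With the true nuisance functions, a nominal 95\% Wald interval has limiting coverage below 91.8\% along explicit sequences of trials, and 81.0\% at one fixed distribution. For the net benefit without baseline adjustment, under fixed treatment totals, fixed working functions, and a fourth-moment bound, we prove that a two-tier example is the worst case over all hierarchies, censoring distributions, and cluster structures. We then construct an interval that uses the ordinary normal critical value and no tuning constant. For smooth parametric working models under either robustness route, it has at least nominal asymptotic coverage, uniformly under a fourth-moment bound, unless the first- and second-order variances both vanish rapidly. It agrees with the Wald interval to first order when the first-order variance is positive. The main tool is a sharp Gaussian inequality: in every dimension, the likelihood ratio statistic for a bilinear function of two independent normal mean vectors with known covariances is stochastically no larger than $\chi^2_1$.
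\end{abstract}

\section{Introduction}

Win statistics summarize a trial by comparing treated and control participants on outcomes ranked by clinical priority \cite{buyse,pocock}. For right-censored event times, Fang and Li \cite{fangli} proposed doubly robust estimators of the win and loss probabilities in individual-randomized trials (IRTs) and cluster-randomized trials (CRTs). Their framework allows indifference thresholds, baseline covariate adjustment, and arbitrary dependence within clusters. Its distinctive ingredient is a double member correction, which adjusts a pair for the censoring of both members and drops out of the first-order variance under correct models. Related methods based on influence functions appear in \cite{chenli,huang,li}.

The intervals in \cite{fangli} require every reported contrast to have positive limiting variance. For the classical Mann--Whitney statistic this is harmless, because the variance is zero only if all comparisons have the same result. We show that each of the three features above removes that protection. Thresholds create preference cycles \cite{tversky}, clusters can behave like nontransitive dice \cite{steinhaus}, and covariate adjustment can cancel the first-order term while leaving the second. The estimator then converges at rate $1/n$, and the double member correction can be as large as the estimation error itself.

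Inference near such degeneracy is known to be difficult. Wald intervals can undercover a product of two normal means \cite{mackinnon}, and Wald statistics have nonstandard limits at singular points \cite{drton}. For two-way arrays, Menzel \cite{menzel} showed that the sampling distribution cannot be estimated uniformly, and gave a conservative bootstrap with tuning sequences. Davezies et al.\ \cite{ddg} gave analytic standard errors that are conservative at fixed degenerate distributions. In finite dimensions, Andrews and Mikusheva \cite{andrews} enlarge the critical value of a minimum distance statistic according to curvature. The closest work is that of Bei and Navjeevan \cite{bei}, who give sufficient conditions for the usual chi-square critical value to remain valid, with a product of two coefficients as the leading example, and use a bootstrap otherwise. A win statistic is a sum of arbitrarily many such products with arbitrary weights, so a result for it must hold in every dimension and without a curvature bound.

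We prove such a result. A conditioning argument reduces every bilinear Gaussian problem to a hyperbola in the plane. This identifies the worst case for the unadjusted Wald interval and shows that the likelihood ratio interval is valid with the unchanged $\chi^2_1$ critical value. We claim no priority for the planar case. We are not aware of an earlier statement of the inequality in all dimensions, or of the resulting uniform coverage theorems. Our interval combines Euclidean likelihood weights \cite{owen} with the half-sample jackknife \cite{quenouille}. Cross-half pairs were also used by Kim and Ramdas \cite{kim} to test degenerate null hypotheses. Table \ref{tab:summary} summarizes the examples.

\begin{table}[ht]
\centering
\caption{Limiting coverage of nominal 95\% intervals for the net benefit in the trials of Theorems \ref{thm:irt} and \ref{thm:crt}, using the true nuisance functions.}
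\label{tab:summary}
\begin{tabular}{lllcc}
\toprule
Source of degeneracy & Design & Endpoint & Wald & Proposed\\
\midrule
Indifference threshold & IRT & Death, hospitalization & $<0.918$ & $\geq0.95$\\
Covariate adjustment & IRT & Death & $0.810$ & $\geq0.95$\\
Large clusters & CRT & Death & $<0.918$ & $\geq0.95$\\
\bottomrule
\end{tabular}
\end{table}

Sections \ref{sec:irt} and \ref{sec:crt} give the examples for the two designs. Section \ref{sec:theory} presents the Gaussian inequality and the coverage theorems, and Section \ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Degenerate win statistics in individual-randomized trials}
\label{sec:irt}

\subsection{Notation and estimands}

Participant $i=1,\ldots,n$ has assignment $A_i\in\{0,1\}$, baseline covariates $L_i$, death time $D_i$, and censoring time $C_i$. The outcome $Y_i$ lists the death time and $Q$ nonfatal event times in priority order, each restricted to $\tau$. Given thresholds $\delta_0,\ldots,\delta_Q\geq0$, let $h(y,y')$ be the sign of $y^q-y'^q$ on the first tier with $|y^q-y'^q|>\delta_q$, and zero if there is no such tier. The net benefit is $\theta=\E h\{Y_i(1),Y_k(0)\}$ for independent participants. Write $R_i=D_i\wedge\tau$, $U_i=R_i\wedge C_i$, and $\Delta_i=\mathbf 1(R_i\leq C_i)$. The record $O_i$ consists of $(L_i,A_i,U_i,\Delta_i)$ and the event history through $U_i$.

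\begin{assumption}[Sampling and censoring]
\label{ass:model}
Participants are independent and identically distributed, with no interference. The assignment probabilities $\pi_a(L_i)$ are known and bounded away from zero. Given $(A_i,L_i)$, the censoring time is continuous and independent of the event times, and its survival probability at $\tau$ is bounded away from zero.
\end{assumption}

We recall the estimator of \cite{fangli}. Let $K_i$ be a continuous working censoring survival function bounded away from zero, and let $M_i^C$ be the corresponding censoring residual process. For a function $B$ of the outcome, let $q_i^B(t)$ be the working conditional mean of $B(Y_i)$ given the history before $t$. Define the linear map
\[
\mathcal A_i(B)=\frac{\Delta_iB(Y_i)}{K_i(R_i)}+\int_0^{U_i}\frac{q_i^B(t)}{K_i(t)}\,dM_i^C(t).
\]
We use two identities from \cite[Appendix A.2]{fangli}. First, $\mathcal A_i(1)=1$. Second, if $K_i$ is correct, then $\mathcal A_i(B)$ has conditional mean $B(Y_i)$ given $(A_i,L_i)$ and the complete event history.

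The pair score $\Gamma_{ik}$ applies $\mathcal A_i$ to the first argument of $h$ and $\mathcal A_k$ to the second. It is bounded. Its term involving both integrals is the double member correction. With a baseline pair regression $\mu$, put
\[
G_{ik}=\mu(L_i,L_k)+\frac{A_i(1-A_k)}{\pi_1(L_i)\pi_0(L_k)}\{\Gamma_{ik}-\mu(L_i,L_k)\},
\qquad g(O_i,O_k)=\frac{G_{ik}+G_{ki}}2 .
\]
The estimator $\widehat\theta$ averages $g$ over distinct pairs. The kernel has mean $\theta$ if either the censoring models or the outcome models are correct in both arms \cite[Appendix A.3]{fangli}.

The variance estimator $\widehat V$ is $1/n$ times the sample variance of $\widehat\chi_i=2(n-1)^{-1}\sum_{k\ne i}g(O_i,O_k)$, with an additional term in $\widehat\chi_i$ when the working models are fitted. The Wald interval is $\widehat\theta\pm z\widehat V^{1/2}$. Throughout, $z>0$ and $1-\alpha=2\Phi(z)-1$.

\subsection{Coverage of the Wald interval}

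For independent $Z_1\sim N(\nu_1,1)$ and $Z_0\sim N(\nu_0,1)$, define
\[
c(z;\nu_1,\nu_0)=\Prb\bigl\{|Z_1Z_0-\nu_1\nu_0|\leq z(Z_1^2+Z_0^2)^{1/2}\bigr\},
\qquad c(z)=\inf_{\nu_1,\nu_0}c(z;\nu_1,\nu_0).
\]
Appendix \ref{app:examples} shows that
\begin{equation}
c(z)\leq c(z;z,z)\leq1-\Phi(-z/\sqrt2)+\Phi(-3z/\sqrt2),
\label{eq:cbound}
\end{equation}
which is below $0.918$ when $z=1.96$.

\begin{theorem}[Degeneracy in IRTs]
\label{thm:irt}
Assign treatment independently with probability $1/2$. Let censoring be independent of all other variables, with any continuous distribution satisfying $\Prb(C\geq\tau)>0$. Evaluate the estimator at the true nuisance functions.
\begin{enumerate}
\item[(a)] For every $(\nu_1,\nu_0)$ there is a sequence of trials with $Q=1$, $\delta_0>0$, and no covariates along which the coverage of the Wald interval tends to $c(z;\nu_1,\nu_0)$.
\item[(b)] There is a fixed distribution with $Q=0$, $\delta_0=0$, and one binary covariate at which the coverage tends to
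\[
\Prb\{\sqrt{z^2+1}-z\leq|Z|\leq\sqrt{z^2+1}+z\},\qquad Z\sim N(0,1).
\]
This equals $0.810$ for $z=1.96$ and is below $0.95$ for every $z\leq7.9$.
\item[(c)] Let $\alpha<1/2$. There is $\nu>0$ with the following property. Any interval with asymptotic coverage at least $1-\alpha$ along both sequences $(0,0)$ and $(\nu,\nu)$ in (a) has, along the first, length at least $2\nu^2/n$ with probability bounded away from zero.
\end{enumerate}
\end{theorem}

Part (b) shows that repairing the Wald interval through its critical value would make it about four times as long. Part (c) shows that length of order $1/n$ is the best one can ask for at these distributions.

The trial $(0,0)$ in part (a) also shows a role for the double member correction that first-order theory cannot detect. Suppose censoring occurs only after all hospitalizations and before all deaths, with $\Prb(C\geq\tau)=\epsilon$. Deleting the correction then multiplies the limiting variance of $n\widehat\theta$ by $1+(1/\epsilon-1)^2$.

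\section{Degenerate win statistics in cluster-randomized trials}
\label{sec:crt}

In a CRT, $n$ denotes the number of clusters and $O_i$ the record of a cluster with $N_i$ members. Assumption \ref{ass:model} applies to clusters. In particular, the vector of censoring times is independent of the vector of event times given the assignment and the baseline cluster record.

For the cluster-average net benefit, $\Gamma_{ik}$ is the mean of the $N_iN_k$ participant pair scores. For the individual-average version, the scores are summed and the estimator is divided by the squared mean cluster size. Double robustness continues to hold \cite[Theorem 4]{fangli}. The two versions coincide when all clusters have the same size.

\begin{theorem}[Degeneracy in CRTs]
\label{thm:crt}
Let all clusters have size $N$ with $N/n\to\infty$. Take the assignment, censoring, and nuisance functions as in Theorem \ref{thm:irt}. For every $(\nu_1,\nu_0)$ there is a sequence of trials with $Q=0$, $\delta_0=0$, and no covariates along which the coverage of the Wald interval tends to $c(z;\nu_1,\nu_0)$. In these trials, the members of a cluster are independent and identically distributed given its assignment and a binary cluster effect.
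\end{theorem}

The cluster effect in this construction changes the shape of the survival distribution but has almost no effect on the mean rank against the opposite arm. It therefore nearly vanishes from the first-order term while remaining in the second.

\section{Asymptotic properties}
\label{sec:theory}

All distributions and kernels in this section may depend on $n$, and $\|\cdot\|_r$ denotes the $L^r$ norm. A statement proved along every sequence satisfying given bounds holds uniformly over the distributions satisfying those bounds.

\subsection{A Gaussian inequality}

\begin{theorem}[Likelihood ratio inequality for bilinear functions]
\label{thm:gauss}
Let $X$ and $Y$ be independent standard normal vectors of any dimensions. Let $F(x,y)=a^\T x+b^\T y+x^\T Hy$ for arbitrary vectors $a,b$ and matrix $H$. For every $z>0$,
\begin{equation}
\Prb\bigl[\dist\{(X,Y),F^{-1}(0)\}\leq z\bigr]\geq2\Phi(z)-1.
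\label{eq:gauss}
\end{equation}
\end{theorem}

Equality holds when $F$ is linear and nonzero. After centering and standardizing, the squared distance in \eqref{eq:gauss} is the likelihood ratio statistic for the true value of a bilinear function of two normal mean vectors. Klartag \cite{klartag} proved an analogous comparison for zero sets of holomorphic maps, with a complex affine subspace in place of the real hyperplane that gives the right side of \eqref{eq:gauss}.

The inequality does not extend to all centered quadratic functions. The function $(x+\nu)^2-\nu^2-1$ has one zero near $1/(2\nu)$ and another below $-2\nu$. For large $\nu$, its $z$-neighborhood falls short of the nominal probability by an amount of order $\nu^{-2}$. We therefore arrange for the estimator to be bilinear in two independent blocks of data.

For blocks of sizes $m_1$ and $m_2$, let $\mathcal W$ be the set of pairs $(u,v)$ of probability vectors on the two blocks satisfying
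\[
d(u,v)=\sum_{i=1}^{m_1}(m_1u_i-1)^2+\sum_{k=1}^{m_2}(m_2v_k-1)^2\leq z^2.
\]
We treat weight vectors as measures. Thus $u\psi=\sum_iu_i\psi(O_i)$ and $(u\otimes v)w=\sum_{i,k}u_iv_kw(O_i,O_k)$.

\subsection{Estimators without baseline adjustment}

Under complete randomization with fixed totals $m_1$ and $m_2$, the two arms supply the blocks. With constant $\mu$ and fixed working functions, the estimator of \cite{fangli} is the mean of the matrix $\bm\Gamma=(\Gamma_{ik})$ of treated versus control scores. Its variance estimator is $\widehat V=s_1^2/m_1+s_2^2/m_2$, where $s_1^2$ and $s_2^2$ are the sample variances of the row and column means. Write the Hoeffding decomposition as
\[
\Gamma_{ik}=\theta+\psi_1(O_i)+\psi_2(O_k)+w(O_i,O_k),
\qquad
V_r=\frac{\|\psi_1\|_r^2}{m_1}+\frac{\|\psi_2\|_r^2}{m_2}+\frac{\|w\|_r^2}{m_1m_2}.
\]
Then $V_2$ is the exact variance of $\widehat\theta$.

\begin{theorem}[Worst-case coverage without baseline adjustment]
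\label{thm:twoarm}
Consider the net benefit in an IRT, or the cluster-average net benefit in a CRT, in the setting just described. Suppose that either the censoring or the outcome working functions are correct in both arms, that $m_1,m_2\to\infty$, and that $V_2>0$ and $V_4=O(V_2)$.
\begin{enumerate}
\item[(a)] The Wald interval has asymptotic coverage at least $c(z)$. The infimum over all such sequences equals $c(z)$ and is approached by the two-tier trials of Theorem \ref{thm:irt}(a).
\item[(b)] The interval $\{u^\T\bm\Gamma v:(u,v)\in\mathcal W\}$ has asymptotic coverage at least $1-\alpha$.
\end{enumerate}
\end{theorem}

The theorem places no further restriction on the number of tiers, the thresholds, the cluster sizes, or the dependence within clusters. Let $\bm\Gamma^\circ$ be $\bm\Gamma$ with its rows and columns centered. By the Cauchy--Schwarz inequality, the interval in (b) is contained in
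\[
\widehat\theta\pm\Bigl\{z\widehat V^{1/2}+\frac{z^2\|\bm\Gamma^\circ\|_{\mathrm{op}}}{2m_1m_2}\Bigr\}.
\]
One singular value of the score matrix is therefore enough to repair the Wald interval.

\subsection{Covariate-adjusted estimators with fitted working models}

Baseline adjustment makes the two arm estimates dependent. We return to independent assignment and take the first and second halves of the units as blocks, with $n$ even.

Let $\bm g_\eta$ collect the win and loss kernels at nuisance value $\eta$. For the individual-average target, also include $(N_i+N_k)/2$. The target is now any smooth summary $\theta=f(\bm\Psi)$ of the kernel mean $\bm\Psi$, such as the net benefit, log win ratio, or log win odds. Let $S_\eta(O_i)$ be the estimating function for $\eta$, and let $P$ be the law of one unit.

\begin{condition}[Smooth working models]
\label{cond:smooth}
The parameter $\eta$ lies in a fixed compact convex set of finite dimension, and $S_\eta$ has the same dimension. For a constant $M$ not depending on $n$, the following hold.
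\begin{enumerate}
\item[(i)] The functions $\bm g_\eta$ and $S_\eta$ and their first three derivatives in $\eta$ are bounded by $M$.
\item[(ii)] Some $\eta^*$ at distance at least $1/M$ from the boundary satisfies $PS_{\eta^*}=0$ and $\|PS_\eta\|\geq\|\eta-\eta^*\|/M$ for all $\eta$.
\item[(iii)] At $\eta^*$, either the censoring or the outcome models are correct in both arms.
\item[(iv)] The first three derivatives of $f$ are bounded by $M$ within distance $1/M$ of $\bm\Psi=(P\otimes P)\bm g_{\eta^*}$.
\end{enumerate}
\end{condition}

Fixed working functions are included by omitting $\eta$. For probability weights $p$, let $\widehat\eta(p)$ minimize $\|pS_\eta\|$, and put $T(p)=f\{(p\otimes p)\bm g_{\widehat\eta(p)}\}$, including the terms with $i=k$. Set $T(p)=0$ if $f$ is undefined there. Define
\begin{equation}
T^*(u,v)=2T\Bigl(\frac{u+v}2\Bigr)-\frac{T(u)+T(v)}2,
\qquad
\mathcal I_n=\Bigl[\inf_{\mathcal W}T^*,\ \sup_{\mathcal W}T^*\Bigr].
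\label{eq:interval}
\end{equation}
For fixed working functions and linear $f$, $T^*(u,v)$ is simply the weighted mean of the kernel over cross-half pairs.

\begin{proposition}[Bilinear expansion]
\label{prop:expansion}
Under Condition \ref{cond:smooth}, there are a bounded mean-zero function $\chi$ and a bounded kernel $w$, centered in each argument, such that uniformly over $\mathcal W$,
\begin{equation}
T^*(u,v)=\theta+\tfrac12(u\chi+v\chi)+(u\otimes v)w+\Op(n^{-3/2}).
\label{eq:expansion}
\end{equation}
Here $\chi$ is the influence function of the estimator in \cite{fangli}, including its nuisance estimation term. The remainder is zero for fixed working functions and linear $f$.
\end{proposition}

Let $s_n^2=\|\chi\|_2^2/n+4\|w\|_2^2/n^2$, the variance of the leading terms at uniform weights.

\begin{condition}[Moments]
\label{cond:moment}
We have $s_n>0$ and $\|\chi\|_4/\sqrt n+\|w\|_4/n=O(s_n)$. Unless the remainder in \eqref{eq:expansion} is zero, also $n^{3/2}s_n\to\infty$.
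\end{condition}

\begin{theorem}[Inference without a positive first-order variance]
\label{thm:main}
In an IRT or CRT satisfying Assumption \ref{ass:model} and Conditions \ref{cond:smooth} and \ref{cond:moment},
\[
\liminf_{n\to\infty}\Prb(\theta\in\mathcal I_n)\geq1-\alpha,
\]
and $\mathcal I_n$ has length $\Op(s_n)$. If also $\|w\|_2=o(ns_n)$, its endpoints are
\[
\theta+\frac1n\sum_{i=1}^n\chi(O_i)\pm\frac{z\|\chi\|_2}{\sqrt n}+\op(s_n).
\]
\end{theorem}

At a fixed distribution, Condition \ref{cond:moment} holds unless $\chi$ and $w$ are both zero. If $\chi\ne0$, the last display is also the expansion of the Wald interval, so splitting the sample costs no first-order efficiency. The trials of Theorems \ref{thm:irt} and \ref{thm:crt} satisfy both conditions with $s_n\asymp1/n$. There $\mathcal I_n$ restores coverage, and in Theorem \ref{thm:irt}(c) its length has the optimal order.

\section{Discussion}
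\label{sec:discussion}

The positive variance assumption cannot be dropped from the Wald theory of doubly robust win statistics. For smooth parametric working models, a different interval needs only that the first two orders do not vanish together, and it loses nothing to first order in regular cases. Coverage alone could be recovered by adding to the Wald interval a margin that shrinks more slowly than $1/n$. That approach requires an arbitrary sequence and gives up the optimal length at degenerate distributions. Theorem \ref{thm:gauss} avoids both. Since its proof uses only bilinearity, it also applies to sums of products of independent normal estimates, as in mediation with several mediators.

The results have several limitations. The examples are stylized, and we do not suggest that the trials analyzed in \cite{fangli} are close to degenerate. We characterize $c(z)$ by a two-variable minimization and bound it above, but do not evaluate it or find the exact worst case under covariate adjustment. The fourth-moment conditions exclude sequences in which a few rare records dominate the variance. Finally, Proposition \ref{prop:expansion} covers finite-dimensional working models only. The proof of Theorem \ref{thm:main} applies whenever \eqref{eq:expansion} holds with remainder $\op(s_n)$, but we have not verified this for Breslow estimators of the baseline hazards.

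\appendix

\section{The examples}
\label{app:examples}

Choose the time unit so that $\tau=9$. We use the following perturbation bound. If a symmetric kernel $\rho$ has mean zero, its U-statistic has variance $O(\|\rho\|_2^2/n)$. Also, $\widehat V^{1/2}$ is a seminorm in the kernel, and its mean square at $\rho$ is $O(\|\rho\|_2^2/n)$ by Jensen's inequality. Hence adding a mean-zero kernel with $\|\rho\|_2=o(n^{-1/2})$ changes $\widehat\theta$ and $\widehat V^{1/2}$ by $\op(1/n)$. We call such a kernel negligible.

\subsection{Individual-randomized trials}

\begin{proof}[Proof of \eqref{eq:cbound}]
Take $\nu_1=\nu_0=z$. Put $Z_+=(Z_1+Z_0)/\sqrt2\sim N(\sqrt2z,1)$ and $r^2=Z_1^2+Z_0^2$. Then
\[
Z_1Z_0+zr=Z_+^2-r^2/2+zr\leq Z_+^2+z^2/2.
\]
The right side is below $\nu_1\nu_0=z^2$ when $|Z_+|<z/\sqrt2$. That event has probability $\Phi(-z/\sqrt2)-\Phi(-3z/\sqrt2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irt}(a)]
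Take $\delta_0=2$ and $\delta_1=0$. Under profile $j\in\{1,2,3,4\}$, death is uniform within $1/4$ of time $4+j$, and hospitalization is independently uniform within $1/4$ of time $5-j$. Profile $j$ ties profile $j+1$ on death and beats it on hospitalization. Profile 4 beats profile 1 on death.

Treated participants have profile 1 or 3, and controls have profile 2 or 4. Put $\varepsilon=1$ for profiles 1 and 2, and $\varepsilon=-1$ otherwise. For a treated participant $i$ and a control $k$, we then have $h(Y_i,Y_k)=\varepsilon_i\varepsilon_k$. Hence $\Gamma_{ik}=\xi_i\xi_k$, where $\xi_i=\mathcal A_i(\varepsilon)$ is bounded and has conditional mean $\varepsilon_i$.

Let $\sigma_a^2\geq1$ be $\E(\xi^2\mid A=a)$ when the two profiles are equally likely. Choose the profile probabilities so that $\E(\varepsilon\mid A=a)=\nu_a\sigma_a\sqrt{2/n}$. Then $\mu=\theta=2\sigma_1\sigma_0\nu_1\nu_0/n$. The regression $q^\varepsilon$ is continuous in the profile probability, so $\E(\xi^2\mid A=a)\to\sigma_a^2$ by bounded convergence.

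Put $x_i=2A_i\xi_i$ and $y_i=2(1-A_i)\xi_i$. The terms of $g$ involving $\mu$ have mean zero and are bounded by $O(1/n)$, so they are negligible. What remains is $(x_iy_k+x_ky_i)/2$. Since $x_iy_i=0$, this kernel gives
\[
\widehat\theta=\frac n{n-1}\bar x\bar y,
\qquad
\widehat\chi_i=\frac n{n-1}(x_i\bar y+y_i\bar x).
\]
By the central limit theorem, $\sqrt{n/2}\,(\bar x/\sigma_1,\bar y/\sigma_0)$ converges in distribution to $(Z_1,Z_0)$. The sample covariance matrix of $(x_i,y_i)$ tends to $\operatorname{diag}(2\sigma_1^2,2\sigma_0^2)$. Therefore
\begin{equation}
\frac n{2\sigma_1\sigma_0}\bigl(\widehat\theta-\theta,\widehat V^{1/2}\bigr)
\xrightarrow{d}\bigl(Z_1Z_0-\nu_1\nu_0,\ (Z_1^2+Z_0^2)^{1/2}\bigr),
\label{eq:productlimit}
\end{equation}
which proves (a).
\end{proof}

For the remark on the double member correction, take $\nu_1=\nu_0=0$ and confine censoring before $\tau$ to $(4.3,4.7)$. The profile is known by then, so $\xi_i=\varepsilon_i$. The integral in $\mathcal A_i(\varepsilon)$ equals $\varepsilon_i(1-\Delta_i/\epsilon)$. It has mean zero and variance $1/\epsilon-1$, and it is uncorrelated with $\varepsilon_i$. Deleting the product of the two integrals changes the limit $Z_1Z_0$ to $Z_1Z_0-(1/\epsilon-1)Z_1'Z_0'$, with all four variables independent standard normal.

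\begin{proof}[Proof of Theorem \ref{thm:irt}(b)]
Let $L=\pm1$ with equal probability, and write $J_j=(j-1,j)$. When $L=-1$, death is uniform on $J_1$ under control and on $J_2$ under treatment. When $L=1$, it is uniform on $J_3$ and $J_4$, respectively.

The comparison equals $-1$ if $(L_i,L_k)=(-1,1)$ and equals $1$ otherwise. Because $\mathcal A_i(1)=1$, we have $\Gamma_{ik}=\mu(L_i,L_k)$ for every treated versus control pair. Thus $g=(1+L_iL_k)/2$ and $\theta=1/2$. Direct calculation gives
\[
\widehat\theta-\theta=\frac{n\bar L^2-1}{2(n-1)},
\qquad
\widehat V=\frac{n^2\bar L^2(1-\bar L^2)}{(n-1)^3}.
\]
The Wald statistic converges in distribution to $(Z^2-1)/(2|Z|)$. Solving $|Z^2-1|\leq2z|Z|$ gives the stated limit. For $z\leq7.9$, the lower endpoint for $|Z|$ exceeds $0.063$, and $\Prb(|Z|<0.063)>0.05$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irt}(c)]
The two sequences differ only in their profile probabilities. The chi-square divergence of $(\nu,\nu)$ from $(0,0)$ is at most $\nu^2(\sigma_1^2+\sigma_0^2)/n$ per participant. For small fixed $\nu$, the total variation distance between the two trials is therefore at most $(1-2\alpha)/2$ for all large $n$. Under $(0,0)$, the interval then contains both $0$ and $2\sigma_1\sigma_0\nu^2/n$ with probability at least $(1-2\alpha)/2-o(1)$.
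\end{proof}

\subsection{Cluster-randomized trials}

\begin{proof}[Proof of Theorem \ref{thm:crt}]
Give each cluster an effect $\varepsilon=\pm1$ with $\E(\varepsilon\mid A=a)=\nu_a\sqrt{2/n}$. Given $(A,\varepsilon)$, the death times are independent and uniform on the following sets.
\[
\begin{array}{c|cc}
 & \varepsilon=1 & \varepsilon=-1\\ \hline
A=1 & J_4\cup J_6 & J_2\cup J_8\\
A=0 & J_3\cup J_5 & J_1\cup J_7
\end{array}
\]
Checking the four interval pairs shows that the mean comparison is $1/2$ when the two effects agree and $0$ otherwise. Since the censoring model is correct,
\[
\Gamma_{ik}=(1+\varepsilon_i\varepsilon_k)/4+\rho_{ik},
\]
where $\rho_{ik}$ has mean zero given the assignments and cluster effects. Conditionally, $\Gamma_{ik}$ is a function of $2N$ independent records, each of which can change it by $O(1/N)$. The bounded differences inequality gives $\|\rho\|_4=O(N^{-1/2})=o(n^{-1/2})$.

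Also $\mu=1/4+O(1/n)$. Up to a negligible kernel, $g=1/4+(x_iy_k+x_ky_i)/8$, with $x_i=2A_i\varepsilon_i$ and $y_i=2(1-A_i)\varepsilon_i$. The argument for \eqref{eq:productlimit} now applies.
\end{proof}

In all three constructions, the displayed kernels give $\|\chi\|_4=O(n^{-1/2})$, while $w$ is bounded and $\|w\|_2$ is bounded away from zero. Condition \ref{cond:moment} therefore holds with $s_n\asymp1/n$.

\section{The Gaussian inequality}
\label{app:gauss}

\subsection{The planar case}

\begin{lemma}
\label{lem:plane}
Let $\varphi(x,y)=\beta_1x+\beta_2y+\gamma xy$, and let $Z$ be standard normal in $\mathbb R^2$. Then $\Prb[\dist\{Z,\varphi^{-1}(0)\}\leq z]\geq2\Phi(z)-1$ for every $z>0$.
\end{lemma}

\begin{proof}
If $\beta_1\beta_2\gamma=0$, the zero set contains a line through the origin and the claim follows. Otherwise translate, reflect, and divide lengths by $z$. The zero set becomes the hyperbola $\mathcal H=\{xy=\kappa\}$, and the center of the normal distribution becomes $p=(p_1,p_2)$, where $p_1,p_2>0$ and $\kappa=p_1p_2$. Call a point \emph{far} if its distance from $\mathcal H$ exceeds 1.

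Let $\mathcal C$ be the circle of radius $r$ about $p$. It has no far points if $r\leq1$. For $r>1$, put $\omega=\arccos(1/r)$. The points of $\mathcal C$ at distance more than 1 from a line through $p$ occupy total angle $4\omega$. By rotation invariance, it suffices to show that the far points occupy angle at most $4\omega$.

Put $s=\sqrt{r^2-1}=r\sin\omega$. By the cosine rule, a point of $\mathcal H$ at distance $s$ from $p$ is within distance 1 of the arc of $\mathcal C$ with half-width $\pi/2-\omega$ centered on its direction.

Write $p=\ell(\cos\phi_0,\sin\phi_0)$. Distance from $p$ increases strictly along each half of the branch through $p$. That branch therefore has exactly two points at distance $s$, namely $p+s(\cos\phi_1,-\sin\phi_1)$ and $p+s(-\cos\phi_2,\sin\phi_2)$, with $0<\phi_1<\phi_0<\phi_2<\pi/2$. Substitution into $xy=\kappa$ gives
\begin{equation}
\ell\sin(\phi_0-\phi_1)=\tfrac s2\sin2\phi_1,
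\qquad
\ell\sin(\phi_2-\phi_0)=\tfrac s2\sin2\phi_2.
\label{eq:chords}
\end{equation}
Their directions are separated by $\pi-(\phi_2-\phi_1)$. If $\phi_2-\phi_1\leq2\omega$, the two arcs have disjoint interiors. They cover angle $2\pi-4\omega$, and we are done.

Suppose instead that $\phi_2-\phi_1>2\omega$. Then $\omega<\pi/4$, so $r^2<2$. One of $\phi_0-\phi_1$ and $\phi_2-\phi_0$ exceeds $\omega$, so \eqref{eq:chords} gives $\ell s/r<s/2$. Hence $\ell^2<1/2$.

The two arcs now cover all directions in $[-\phi_1,\pi-\phi_2]$. These are exactly the directions of the points at distance $s$ from $p$ in the convex set $\mathcal R=\{x>0,\ xy\geq\kappa\}$. Since $p\in\mathcal R$ and $r>s$, every point of $\mathcal C\cap\mathcal R$ has such a direction. No far point of $\mathcal C$ lies in $\mathcal R$.

Put $t=\sqrt{1-2\kappa}$. Since $2\kappa\leq\ell^2<1/2$, we have $t>\max(p_1,p_2)$. For a point with $|y|\leq x$, let $e>0$ solve $e(x+e)=\kappa$. Its squared distance from $(x+e,e)\in\mathcal H$ is
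\[
e^2+(e-y)^2=y^2+2e(e-y)\leq y^2+2\kappa.
\]
By the symmetries of $\mathcal H$, every far point therefore satisfies $\min(|x|,|y|)>t$. This leaves four quadrants.
\begin{itemize}
\item The quadrant $\{x>t,\ y>t\}$ lies in $\mathcal R$ and contains no far point of $\mathcal C$.
\item The quadrant $\{x<-t,\ y<-t\}$ has squared distance from $p$ at least $2t^2+2t(p_1+p_2)\geq2t^2+4\kappa=2>r^2$. It misses $\mathcal C$.
\item The quadrant $\{x>t,\ y<-t\}$ has squared distance
\[
(t-p_1)^2+(t+p_2)^2=1+(t-p_1+p_2)^2\geq1
\]
from $p$. Being convex, it lies in a half-plane at distance at least 1 from $p$, so it meets $\mathcal C$ in angle at most $2\omega$. The same holds for $\{x<-t,\ y>t\}$.
\end{itemize}
The total angle is at most $4\omega$.
\end{proof}

\subsection{Reduction to the plane}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Choose a unit vector $e_1$ whose span contains $a$, and write $X=X^\perp+\zeta_1e_1$ with $X^\perp\perp e_1$. Next choose a unit vector $e_2$, measurable in $X^\perp$, whose span contains $b+H^\T X^\perp$. Write $Y=Y^\perp+\zeta_2e_2$ with $Y^\perp\perp e_2$.

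Given $(X^\perp,Y^\perp)$, the pair $(\zeta_1,\zeta_2)$ is standard normal. Moreover,
\[
F(X^\perp,Y^\perp)=a^\T X^\perp+(b+H^\T X^\perp)^\T Y^\perp=0.
\]
Thus $(x,y)\mapsto F(X^\perp+xe_1,Y^\perp+ye_2)$ has the form in Lemma \ref{lem:plane}. The distance to $F^{-1}(0)$ is no larger than the distance to its intersection with this plane. Apply the lemma conditionally and take expectations.
\end{proof}

\section{Asymptotic properties}
\label{app:asymptotic}

\subsection{Two independent samples}

Let $X_1,\ldots,X_{m_1}\sim P_1$ and $Y_1,\ldots,Y_{m_2}\sim P_2$ be independent, with $m_1,m_2\to\infty$. Let $P_1a=P_2b=0$, and let $w$ be centered in each argument. All of these may vary along the sequence. Assume that the $L^4$ norms of $a$, $b$, and $w$ are bounded and that $\|a\|_2^2+\|b\|_2^2+\|w\|_2^2=1$. Define
\[
F(u,v)=\sqrt{m_1}\,ua+\sqrt{m_2}\,vb+\sqrt{m_1m_2}\,(u\otimes v)w.
\]
Write $(u^0,v^0)$ for the uniform weights and $F_0=F(u^0,v^0)$. The linear part of $F-F_0$ is $F_{\mathrm{lin}}(u,v)=F(u,v^0)+F(u^0,v)-2F_0$.

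\begin{lemma}
\label{lem:sample}
For every deterministic sequence $\epsilon_n\downarrow0$:
\begin{enumerate}
\item[(i)] $\liminf\Prb(\min_{\mathcal W}F<-\epsilon_n\text{ and }\max_{\mathcal W}F>\epsilon_n)\geq2\Phi(z)-1$.
\item[(ii)] $\liminf\Prb(|F_0|\leq\max_{\mathcal W}F_{\mathrm{lin}})\geq c(z)$.
\item[(iii)] Uniformly over $\mathcal W$, the three terms of $F$ are $\Op(\|a\|_2)$, $\Op(\|b\|_2)$, and $\Op(\|w\|_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathbb G_1=\sqrt{m_1}\,u^0$ and $\mathbb G_2=\sqrt{m_2}\,v^0$. The Cauchy--Schwarz inequality gives
\begin{equation}
|\sqrt{m_2}\,vb|\leq|\mathbb G_2b|+\{d(u,v)\,v^0(b^2)\}^{1/2},
\label{eq:linearbound}
\end{equation}
and similarly for $a$. For the matrix $W=(w(X_i,Y_k))$ and $(u,v)\in\mathcal W$,
\begin{equation}
|u^\T Wv|\leq|u^{0\T}Wv^0|+\frac{z\|Wv^0\|}{m_1}+\frac{z\|W^\T u^0\|}{m_2}+\frac{z^2\|W\|_{\mathrm F}}{m_1m_2}.
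\label{eq:matrixbound}
\end{equation}
Because $w$ is centered in each argument, each term has mean square $O\{\|w\|_2^2/(m_1m_2)\}$. This proves (iii).

For (i) and (ii), it suffices to work along a further subsequence of an arbitrary subsequence. Assume $\|a\|_2\to a_0$ and $\|w\|_2\to w_0$.

\emph{Step 1: two directions.} Put $e=a/\|a\|_2$ if $a_0>0$, and $e=0$ otherwise. Define
\[
w_1(y)=\int e(x)w(x,y)\,dP_1(x),\qquad
w^\perp=w-e\otimes w_1,\qquad
B=b+\mathbb G_1w^\perp,\qquad
\zeta_1=\mathbb G_1e.
\]
The functions $e$, $w_1$, and $w^\perp$ are centered and have bounded $L^4$ norms, and $\int e(x)w^\perp(x,y)\,dP_1(x)=0$. The random function $B$ depends only on the first sample and satisfies $P_2B=0$. Also $\E\|B-b\|_4^4\leq3\|w^\perp\|_4^4$, so $\|B\|_4=\Op(1)$.

\emph{Step 2: reweighting.} For fixed real $r$ and $t$, set
\[
m_1u_i=1+\frac{r\{e(X_i)-u^0e\}}{\sqrt{m_1}},
\qquad
m_2v_k=1+\frac{t\{B(Y_k)-v^0B\}}{\sqrt{m_2}}.
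\]
By the fourth-moment bounds, these weights are nonnegative with probability tending to one. Chebyshev's inequality, applied conditionally on the first sample where needed, allows us to replace sample covariances by inner products. Thus
\begin{equation}
d(u,v)\leq r^2+t^2\|B\|_2^2+\op(1).
\label{eq:cost}
\end{equation}
We have $\sqrt{m_1}\,uw^\perp=\mathbb G_1w^\perp+rD$, where $D=m_1^{-1}\sum_i\{e(X_i)-u^0e\}w^\perp(X_i,\cdot)$. The orthogonality in Step 1 gives $\|D\|_2=\Op(m_1^{-1/2})$. Applying \eqref{eq:linearbound} to $D$, conditionally on the first sample, shows that $\sqrt{m_2}\,vD=\op(1)$. Consequently,
\begin{equation}
F(u,v)=(\zeta_1+r)\bigl(a_0+\mathbb G_2w_1+t\langle B,w_1\rangle\bigr)+\mathbb G_2B+t\|B\|_2^2+\op(1).
\label{eq:reweighted}
\end{equation}
When $a_0=0$, the first product vanishes and $\mathbb G_1a=\op(1)$, so the formula also holds in that case.

\emph{Step 3: the limit distribution.} Let $\Sigma$ be the Gram matrix of $(B,w_1)$ in $L^2(P_2)$. The vector $\Lambda=(\zeta_1,\Sigma,\mathbb G_2B,\mathbb G_2w_1)$ is tight, so we may assume it converges in distribution.

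The elements $(e(X_i),w^\perp(X_i,\cdot))$ of the Hilbert space $\mathbb R\times L^2(P_2)$ are centered, with bounded third moments and uncorrelated components. For smooth compactly supported $\psi$, the map
\[
(x,b')\longmapsto\psi\bigl(x,\|b+b'\|_2^2,\langle b+b',w_1\rangle\bigr)
\]
has a uniformly bounded third derivative. Replace the $m_1$ summands one at a time by Gaussian elements with the same covariance operator. By Taylor's theorem, the expectation of this map at the normalized sum changes by $O(m_1^{-1/2})$. The two components of the Gaussian sum are independent. Hence, if $a_0>0$, the limit of $\zeta_1$ is standard normal and independent of the limit of $\Sigma$.

Lyapunov's theorem, conditional on the first sample, shows that the last two coordinates of the limit are $N(0,\Sigma)$ given $(\zeta_1,\Sigma)$. In the limit, put $\beta_2=\Sigma_{11}^{1/2}$ and $\gamma=\Sigma_{12}/\beta_2$, with $\gamma=0$ if $\beta_2=0$. These two coordinates can be written as
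\[
\beta_2\zeta_2\quad\text{and}\quad\gamma\zeta_2+(\Sigma_{22}-\gamma^2)^{1/2}\zeta_3,
\]
where $\zeta_2$ and $\zeta_3$ are new independent standard normal variables. The limit of \eqref{eq:reweighted} is therefore $\varphi(\zeta_1+r,\zeta_2+t\beta_2)$, where
\[
\varphi(x,y)=\beta_1x+\beta_2y+\gamma xy,
\qquad
\beta_1=a_0+(\Sigma_{22}-\gamma^2)^{1/2}\zeta_3.
\]
If $a_0=0$, then $\varphi$ does not depend on $x$, and we replace $\zeta_1$ by an independent standard normal variable. In both cases, $(\zeta_1,\zeta_2)$ is standard normal and independent of $\varphi$.

\emph{Step 4: $\varphi$ is almost surely nonzero.} If $a_0>0$, then $\beta_1\ne0$ almost surely. If $a_0=w_0=0$, then $\beta_2=1$. Suppose $a_0=0<w_0$. The Gaussian version $B'$ of $B$ has covariance eigenvalues $\lambda_j$ summing to $\|w\|_2^2$. For every $\epsilon>0$,
\[
\E\exp(-\|B'\|_2^2/\epsilon)\leq\prod_j(1+2\lambda_j/\epsilon)^{-1/2}\leq(1+2\|w\|_2^2/\epsilon)^{-1/2}.
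\]
Passing to the limit and then letting $\epsilon\downarrow0$ gives $\beta_2>0$ almost surely.

\emph{Step 5: conclusion.} A nonzero $\varphi$ is harmonic and nonconstant, so it takes both signs near each of its zeros. Suppose $\dist\{(\zeta_1,\zeta_2),\varphi^{-1}(0)\}<z$. Then there are two rational pairs $(r,t)$ with $r^2+t^2\beta_2^2<z^2$ at which $\varphi(\zeta_1+r,\zeta_2+t\beta_2)$ has opposite strict signs. This remains true when $\beta_2=0$, since $\varphi$ is then free of $y$. By Lemma \ref{lem:plane} and continuity of $\Phi$, this event has probability at least $2\Phi(z)-1$.

Restrict to finitely many rational pairs, and require the inequalities to hold with a fixed positive margin. This defines an open set of values of $\Lambda$. The portmanteau theorem, \eqref{eq:cost}, and \eqref{eq:reweighted} bound the limit inferior in (i) below by the limiting probability of that set. Enlarging the finite set and shrinking the margin proves (i).

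The same argument applied to $F_{\mathrm{lin}}-|F_0|$ bounds the limit inferior in (ii) below by
\[
\Prb\{|\varphi(\zeta_1,\zeta_2)|<z\|\nabla\varphi(\zeta_1,\zeta_2)\|\}.
\]
Given $\varphi$, this probability is $c(z;\beta_2/\gamma,\beta_1/\gamma)$ if $\gamma\ne0$. If $\gamma=0$, it is $2\Phi(z)-1=\lim_{\nu\to\infty}c(z;\nu,0)$. Both are at least $c(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twoarm}]
The function $F(u,v)=(u^\T\bm\Gamma v-\theta)/V_2^{1/2}$ satisfies the hypotheses of Lemma \ref{lem:sample}. It is continuous and $\mathcal W$ is convex, so part (i) of the lemma gives (b).

By the Cauchy--Schwarz inequality, $\max_{\mathcal W}F_{\mathrm{lin}}\leq z(\widehat V/V_2)^{1/2}$. Part (ii) of the lemma therefore gives the lower bound in (a).

For sharpness, run the trials of Theorem \ref{thm:irt}(a) with $m_1=m_2=n/2$. The estimator is the product of the two arm means of $\xi$, so $V_4\asymp V_2\asymp n^{-2}$ and \eqref{eq:productlimit} holds again. Every value $c(z;\nu_1,\nu_0)$ is thus a limiting coverage.
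\end{proof}

\subsection{Fitted working models}

\begin{proof}[Proof of Proposition \ref{prop:expansion}]
All orders below are uniform over $(u,v)\in\mathcal W$ and $p\in\{u,v,(u+v)/2\}$. By \eqref{eq:linearbound}, $(p-P)\psi=\Op(n^{-1/2})$ for bounded $\psi$. The argument for \eqref{eq:matrixbound} gives $(p\otimes p)\rho=\Op(1/n)$ for a bounded kernel $\rho$ centered in each argument, since the diagonal terms contribute $O(1/n)$.

Compactness and the derivative bounds give $\sup_\eta\{\|(p-P)S_\eta\|+\|(p-P)\dot S_\eta\|\}=\op(1)$. Condition \ref{cond:smooth}(ii) then implies that $D=\widehat\eta(p)-\eta^*$ is $\op(1)$. It also implies that $J=P\dot S_{\eta^*}$ has inverse of norm at most $M$. With probability tending to one, $\widehat\eta(p)$ is an interior minimizer with nonsingular Jacobian, and hence a root. Therefore
\[
\|D\|/M\leq\|(p-P)S_{\widehat\eta(p)}\|\leq\Op(n^{-1/2})+\op(1)\|D\|,
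\]
so $D=\Op(n^{-1/2})$.

Evaluate all functions at $\eta^*$, and write the Hoeffding decomposition as $\bm g(o,o')=\bm\Psi+\bm g_1(o)+\bm g_1(o')+\bm g_2(o,o')$. Taylor's theorem gives
\begin{align*}
0&=pS+JD+\{(p-P)\dot S\}D+\tfrac12P\ddot S[D,D]+\Op(n^{-3/2}),\\
(p\otimes p)\bm g_{\widehat\eta(p)}
&=\bm\Psi+2p\bm g_1+(p\otimes p)\bm g_2+(\dot{\bm\Psi}+2p\dot{\bm g}_1)D+\tfrac12\ddot{\bm\Psi}[D,D]+\Op(n^{-3/2}).
\end{align*}
Let $\bm V$ stack the bounded centered functions $S$, $\dot S-J$, $\bm g_1$, and $\dot{\bm g}_1$. The first equation expresses $D$ as $-J^{-1}pS$ plus a quadratic form in $p\bm V$, up to $\Op(n^{-3/2})$. Substituting into the second equation and expanding $f$ yields
\[
T(p)=\theta+p\chi+(p\otimes p)w+\Op(n^{-3/2}),
\]
where, for a bounded symmetric nonrandom matrix $C$,
\[
\chi=\nabla f(\bm\Psi)^\T(2\bm g_1-\dot{\bm\Psi}J^{-1}S),
\qquad
w(o,o')=\nabla f(\bm\Psi)^\T\bm g_2(o,o')+\bm V(o)^\T C\bm V(o').
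\]
In \eqref{eq:interval}, the terms $(u\otimes u)w$ and $(v\otimes v)w$ cancel, leaving \eqref{eq:expansion}. For fixed working functions and linear $f$, only the exact Hoeffding decomposition is used.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $m=n/2$. Apply Lemma \ref{lem:sample} with $a=b=\chi/(2\sqrt m\,s_n)$ and kernel $w/(ms_n)$. Condition \ref{cond:moment} supplies its hypotheses. By Proposition \ref{prop:expansion},
\[
\sup_{\mathcal W}|(T^*-\theta)/s_n-F|=\op(1).
\]
This supremum is below some deterministic $\epsilon_n\downarrow0$ with probability tending to one. Part (i) of the lemma gives the coverage statement, and part (iii) gives the length.

If $\|w\|_2=o(ns_n)$, part (iii) shows that the bilinear term in \eqref{eq:expansion} is uniformly $\op(s_n)$. Ignoring nonnegativity of the weights, the extremes of the linear term are
\[
\frac1n\sum_i\chi(O_i)\pm\frac zn\Bigl[\sum_i\{\chi(O_i)-\bar\chi_{(i)}\}^2\Bigr]^{1/2},
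\]
where $\bar\chi_{(i)}$ is the mean over the half containing $i$. In this case $\|\chi\|_4=O(\|\chi\|_2)$. The optimizing weights are therefore nonnegative with probability tending to one, and the sum of squares is $n\|\chi\|_2^2\{1+\op(1)\}$. This gives the stated endpoints.
\end{proof}

\end{document}
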